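# On Optimal Rates for Aggregate Instruments With Time-Varying Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Korovkin remove aggregate confounders by reweighting units, and their method needs effects that are stable over time. We find the cost of dropping this requirement. Suppose that exposure is binary, the instrument $Z_t$ is i.i.d., fourth moments are bounded, and some bounded, sign-constrained weights exactly balance the outcomes that would occur at $Z_t=0$. In wide panels, the minimax rate for procedures that report a convex average of effects with bounded weights is the solution $r$ of $Tr^4\,\mathbb E[1/(r^2+Z_t^2)]=1$. The only exception is an instrument that takes two values, both nonzero, for which uniform consistency is impossible. For a normal instrument the rate is $T^{-1/3}$, and no procedure of any kind can reliably determine the common sign of the units' average effects at a margin of order $T^{-1/3}/\log^4T$. The rate lower bounds use weak confounders. A condition that separates the confounder from the other heterogeneity restores the rate $T^{-1/2}$.

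## 1 Introduction

The response of a local economy to a national shock need not be the same in every year. A fiscal multiplier of the kind studied by Nakamura and Steinsson (2014) may depend on both the state and the phase of the business cycle. Researchers who face such heterogeneity usually settle for an average of the effects with nonnegative weights. This paper asks how precisely such an average can be learned when the aggregate instrument is confounded.

We work in the finite population framework of Arkhangelsky and Korovkin (2019), henceforth AK. For units $i\le n$ and periods $t\le T$,

$$
\begin{aligned}
Y_{it}&=\alpha^{(y)}_{it}+\tau_{it}W_{it}+\theta^{(y)}_iH_t,\\
W_{it}&=\alpha^{(w)}_{it}+\pi_{it}Z_t+\theta^{(w)}_iH_t.
\end{aligned}\tag{1.1}
$$

Only the instrument $Z_t$ and the unobserved confounder $H_t$ are random. AK regress each unit's data on $Z_t$ and choose unit weights that balance the residuals. With constant effects, the remaining confounding is at most of order $\sqrt{\log T/T}$, and they note that this extends to weak confounders (their Appendix B.3). Their Section 4.2 discusses effects that vary across units. It excludes variation over time, which prevents $Z_t$ from being projected out, unless there is an initial period in which the instrument has no effect.

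Our first contribution is an estimator that needs no such period. For binary exposure, it estimates a convex average of effects that may vary arbitrarily across units and periods. If bounded, sign-constrained weights can balance the outcomes at $Z_t=0$ to within $\delta$, its error is $O_p(r_T+\delta)$, where $r_T$ is the unique positive solution of

$$
Tr_T^4\;\mathbb E\left[\frac1{r_T^2+Z_t^2}\right]=1.\tag{1.2}
$$

Under moment conditions, this holds for every nondegenerate i.i.d. instrument that is not supported on two nonzero points.

Our second and main contribution is a matching lower bound. In wide panels, no procedure that reports such bounded weights has a faster rate, even when $\tau_{it}$ is the sum of a unit effect and a period effect. For a normal instrument, the square-root rate of AK thus becomes a cube-root rate. When $r_T$ is not within logarithmic factors of $T^{-1/2}$, abandoning weights does not help much either: up to a factor $\log^4T$, the same bound applies to learning the sign of the average effects when all units share it. These bounds allow weak confounders, and Section 4.2 shows what changes when they are excluded.

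Synthetic control methods usually learn weights from a pre-treatment period (Arkhangelsky et al., 2021; Imbens and Viviano, 2023), as does the synthetic IV estimator of Gulek and Vives-i-Bastida (2024). Armstrong, Weidner and Zeleneev (2022) allow weak factors in a panel regression with a constant coefficient. We know of no earlier rate, upper or lower, for model (1.1).

Several of our tools are borrowed. Learning from observations with a regressor near zero follows Graham and Powell (2012); see also de Chaisemartin et al. (2024) and Chen, Jin and Ren (2026). The slow rates in that literature come from trimming or smoothing in a fixed dimension, whereas ours come from having to locate balancing weights among many units. Recovering variance components of random coefficients from squared outcomes goes back to Hildreth and Houck (1968). The bound for signs uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Juditsky and Nemirovski (2002), and Cai and Low (2011).

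Section 2 gives an example and the estimator. Section 3 states the model and the main results, Section 4 gives extensions, and Section 5 concludes. All proofs are in the Appendix.

For $x,y\in\mathbb R^n$, let $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|$. The operator $x\otimes y$ maps $\omega$ to $x\langle y,\omega\rangle$ and has Hilbert–Schmidt norm $\|x\otimes y\|_{HS}=\|x\|\|y\|$. We write $|\cdot|$ for the unnormalized Euclidean norm and use a bar for an average over all periods. The symbols $\lesssim$ and $\asymp$ hide constants.

## 2 An Example and a New Estimator

Let $D_i\in\{0,1\}$ indicate exposure to the instrument. We use the constraints that AK recommend for heterogeneous effects, together with a norm bound:

$$
\Omega=\{\omega:\ \langle\omega,\mathbf 1\rangle=0,\ \ \langle\omega,D\rangle=1,\ \ \omega_i(2D_i-1)\ge0\text{ for all }i,\ \ \|\omega\|\le B\}.
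$$

### 2.1 Original Method

Suppose that $W_{it}=D_iZ_t$, $\alpha^{(y)}_{it}=0$ and $H_t=\rho Z_t+V_t$, with $Z_t$ and $V_t$ independent standard normal variables. Unexposed units have zero outcomes. Half of the exposed units have $\tau_{it}=(-1)^t$ and $\theta^{(y)}_i=0$. The other half have $\tau_{it}=0$ and $\theta_i^{(y)}=1$. Every unit's average effect tends to zero, and the first half is unconfounded.

If the weights put mass $w$ on the second half, the residual variance of the aggregate outcome converges to $(1-w)^2+w^2$. AK's penalty vanishes asymptotically, and we drop their first-stage term because its residuals are identically zero. Their criterion therefore selects $w\to1/2$, and their estimate converges to $\rho/2$. It accepts confounding in exchange for smoother effects.

### 2.2 New Estimator

Let $X_t^{(y)}=(Y_{it})_{i\le n}$ and $X_t^{(w)}=(W_{it})_{i\le n}$.

**Algorithm 1.**

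1. Set $p_t=\hat r^4/(\hat r^2+Z_t^2)$, where $\hat r>0$ solves $\sum_tp_t=1$.
2. Let $q$ minimize $\sum_tq_t^2(1+Z_t^2+Z_t^4)$ subject to
$$\sum_tq_t=0,\qquad \sum_tq_tZ_t=\sum_tp_tZ_t,\qquad \sum_tq_tZ_t^2=\sum_tp_tZ_t^2.$$
Take $q=0$ if this is infeasible. Set $g_t=p_t-q_t$.
3. For $k\in\{y,w\}$, compute $\hat m^{(k)}=\sum_tg_tX^{(k)}_t$ and
$$\hat\Gamma^{(k)}=\sum_tg_t\,(X^{(k)}_t-\hat m^{(k)})\otimes(X^{(k)}_t-\hat m^{(k)}).$$
Obtain $\hat\Gamma_+$ from $\hat\Gamma^{(y)}+\hat\Gamma^{(w)}$ by setting negative eigenvalues to zero. Let $\hat\omega$ minimize $\langle\omega,\hat\Gamma_+\omega\rangle$ over $\Omega$.
4. Report $\hat\omega$ and
$$\hat\tau=\frac{\sum_t(Z_t-\bar Z)\langle\hat\omega,X_t^{(y)}\rangle}{\sum_t(Z_t-\bar Z)\langle\hat\omega,X_t^{(w)}\rangle}.$$

Both programs are convex. The algorithm does not split the sample, and $B$ is its only tuning parameter.

### 2.3 Discussion

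**Intuition.** Fluctuations in effects are multiplied by $Z_t$, while the part of $H_t$ that is independent of $Z_t$ is not. Periods with $|Z_t|\le h$ can therefore stand in for a pre-treatment sample. For a normal instrument there are about $Th$ of them, each contaminated by an amount $h$. Balancing $h$ against $(Th)^{-1/2}$ gives $T^{-1/3}$. Step 2 removes the average contamination, which matters when small values of $Z_t$ are rare.

**Limitations.** As in AK's Section 4.2, the average being estimated depends on the selected weights. The value zero is special, because it is the level of the instrument at which balance is assumed. We derive rates and do not give a limiting distribution.

## 3 Theoretical Analysis

### 3.1 Causal Model

**Assumption 3.1 (Outcomes).** *The data follow (1.1) with fixed coefficients. Half of the units have $D_i=1$ and $\pi_{it}\ge1$. The others have $D_i=0$ and $\pi_{it}=0$.*

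**Assumption 3.2 (Aggregate variation).** *The $Z_t$ are i.i.d. with a nondegenerate law $F$ that has a finite fourth moment. Also $H_t=\rho Z_t+V_t$, where $\rho\ne0$ and the $V_t$ are i.i.d. standard normal and independent of the instrument. Neither $F$ nor $\rho$ changes with $T$.*

We call $F$ *admissible* unless its support consists of two nonzero points. Algorithm 1 does not use $F$ or $\rho$, and the lower bounds hold even when both are known.

Each $\omega\in\Omega$ defines the estimand

$$
\tau(\omega)=\frac{\sum_{i,t}\omega_i\pi_{it}\tau_{it}}{\sum_{i,t}\omega_i\pi_{it}}.\tag{3.1}
$$

It is a convex combination of the exposed units' average effects $\tau_i^{\rm av}=\sum_t\pi_{it}\tau_{it}/\sum_t\pi_{it}$.

### 3.2 Heterogeneity

Write the reduced form as

$$X_t^{(k)}=\mu_t^{(k)}+b_t^{(k)}Z_t+\lambda_t^{(k)}H_t.$$

For $k=w$, the three coefficient vectors have entries $\alpha^{(w)}_{it}$, $\pi_{it}$ and $\theta_i^{(w)}$. For $k=y$, they have entries $\alpha_{it}^{(y)}+\tau_{it}\alpha_{it}^{(w)}$, $\tau_{it}\pi_{it}$ and $\theta_i^{(y)}+\tau_{it}\theta_i^{(w)}$.

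**Assumption 3.3 (Moments and balance).** *For each $k$,*

$$\frac1T\sum_t\left(\|\mu_t^{(k)}\|^4+\|b_t^{(k)}\|^4+\|\lambda_t^{(k)}\|^4\right)\le M.$$

*In addition, some $\omega^\star\in\Omega$ satisfies*

$$\frac1T\sum_{k,t}\left(\langle\omega^\star,\mu_t^{(k)}-\bar\mu^{(k)}\rangle^2+\langle\omega^\star,\lambda_t^{(k)}\rangle^2\right)\le\delta^2.$$

The balance condition is a reduced-form, sign-constrained version of AK's Assumption 3.4, in which $\delta^2\asymp\log n/n$. It places no restriction on the responses $b_t^{(k)}$.

Fix $B\ge7$ and $M\ge1$. Let $\mathcal P(\delta)$ be the set of coefficient arrays that satisfy Assumptions 3.1 and 3.3. Throughout, $T\to\infty$, $n=n_T\to\infty$ and $\delta=\delta_T\to0$, with $\delta=0$ allowed.

### 3.3 Statistical Properties

**Theorem 1 (Upper bound).** *Suppose Assumption 3.2 holds and $F$ is admissible. Then Algorithm 1 satisfies, uniformly over $\mathcal P(\delta)$,*

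$$\hat\tau-\tau(\hat\omega)=O_p(r_T+\delta).$$

The next result lets a competing procedure choose its own estimand after seeing the data. Its estimate need not be an IV ratio.

**Theorem 2 (Lower bound).** *Suppose Assumption 3.2 holds, and either $nr_T^2\to\infty$ or $\delta\ge n^{-1/2}$. There is $c>0$ such that, for all functions $\tilde\tau\in\mathbb R$ and $\tilde\omega\in\Omega$ of the data,*

$$\liminf_{T\to\infty}\ \sup_{\mathcal P(\delta)}\ \mathbb P\big(|\tilde\tau-\tau(\tilde\omega)|\ge c(r_T+\delta)\big)\ge\tfrac13.$$

*This remains true in the submodel where $W_{it}=D_iZ_t$ and $\tau_{it}$ is the sum of a unit effect and a period effect.*

Under the conditions of both theorems, the minimax rate is exactly $r_T+\delta$. Solving (1.2) gives the following cases.

| Admissible instrument | Order of $r_T$ |
|---|---|
| $\mathbb P(Z_t=0)>0$ | $T^{-1/2}$ |
| $\mathbb P(\lvert Z_t\rvert\le h)\asymp h^\eta$ as $h\to0$, with $0<\eta<2$ | $T^{-1/(2+\eta)}$ |
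| Normal | $T^{-1/3}$ |
| $\mathbb E[Z_t^{-2}]<\infty$ | $T^{-1/4}$ |

In AK's regime, $n\gtrsim T$ and $\delta^2\asymp\log n/n$, so the minimax rate for a normal instrument is $T^{-1/3}$. Adding units does not improve it.

A researcher might hope to do better with unbounded weights, or by reporting a number without saying which average it estimates. The next theorem limits all such attempts. Let $\mathcal P_\pm(s)$ be the subset of $\mathcal P(0)$ on which $\pm\tau_i^{\rm av}\ge s$ for every exposed unit.

**Theorem 3 (Signs).** *Suppose Assumption 3.2 holds, $n\gtrsim T$, and $\sqrt T\,r_T/\log^4T\to\infty$. There is $c>0$ such that, with $s_T=cr_T/\log^4T$, every test $\phi\in\{+,-\}$ satisfies*

$$
\liminf_{T\to\infty}\Big[\sup_{\mathcal P_+(s_T)}\mathbb P(\phi=-)+\sup_{\mathcal P_-(s_T)}\mathbb P(\phi=+)\Big]\ge1.\tag{3.2}
$$

At this margin, no test improves on a coin flip in the worst case. For admissible $F$, Theorem 1 shows that the sign of $\hat\tau$ is uniformly consistent at any margin of larger order than $r_T$. We do not claim that the power of the logarithm is sharp.

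## 4 Extensions

### 4.1 Instruments With Two Values

The exception in Theorem 1 is necessary. It includes an instrument equal to $\pm1$ with equal probability.

**Proposition 1.** *Suppose Assumption 3.2 holds and $F$ is not admissible. Then (3.2) holds with $s_T$ equal to a positive constant.*

### 4.2 Sufficient Heterogeneity

AK obtain asymptotic normality by assuming that the confounder is strong and can be separated from the other heterogeneity (their Assumptions 3.5 and 3.6). The following is an analog in our model.

**Assumption 4.1 (Separation).** *For each $k$, either $\lambda_t^{(k)}\equiv0$, or some $\psi^{(k)}$ with $\|\psi^{(k)}\|\lesssim1$ satisfies*

$$\frac1T\sum_t\left(\langle\psi^{(k)},\mu_t^{(k)}-\bar\mu^{(k)}\rangle^2+(\langle\psi^{(k)},\lambda_t^{(k)}\rangle-1)^2\right)\le\delta^2.$$

**Proposition 2.** *Suppose Assumptions 3.1–3.3 and 4.1 hold and $F$ is admissible. In Algorithm 1, take $p_t=1/T$ and let $\hat\omega$ minimize $\sum_k\|\hat\Gamma^{(k)}\omega\|^2$ over $\Omega$. Then $\hat\tau-\tau(\hat\omega)=O_p(T^{-1/2}+\delta)$.*

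In AK's analysis, conditions of this type improve the error bound by a logarithmic factor. With time-varying effects they can change the exponent.

### 4.3 Serial Dependence

The cube-root rate is also attainable under AK's time-series model with normal innovations. In that model,

$$
Z_t=\eta_z+\sum_{l\le t}\Lambda^{(z)}_{tl}\nu_l^{(z)},\qquad
H_t=\eta_h+\sum_{l\le t}\Lambda_{tl}^{(h)}\left(\varrho\nu_l^{(z)}+\sqrt{1-\varrho^2}\,\nu_l^{(h)}\right).\tag{4.1}
$$

The constants $\eta_z$, $\eta_h$ and $\varrho\in(-1,1)$ are fixed. Both arrays satisfy $|\Lambda_{tt}|\asymp1$ and $|\Lambda_{tl}|\lesssim(t-l)^{-2}$ for $l<t$.

**Proposition 3.** *Suppose Assumptions 3.1 and 3.3 hold, and (4.1) holds with independent standard normal innovations. Let $\hat\omega\in\Omega$ minimize the sum over $k$ of the sample variances of $\langle\omega,X_t^{(k)}\rangle$ in the periods with $|Z_t|\le T^{-1/3}$. Compute $\hat\tau$ as in Step 4, and define $\tau^v$ by replacing $\pi_{it}$ with $\pi_{it}\operatorname{Var}(Z_t)$ in (3.1). Then $\hat\tau-\tau^v(\hat\omega)=O_p(T^{-1/3}+\delta)$.*

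This model contains the i.i.d. normal case, in which $\tau^v=\tau$, so Theorems 2 and 3 give lower bounds for it.

## 5 Conclusion

With binary exposure and suitable balancing weights, a confounded aggregate instrument can identify a convex average of effects that vary across units and periods. When weak confounders cannot be excluded, the attainable precision is determined by how often the instrument is near zero, through equation (1.2). Limiting distributions and continuous exposures remain open.

## Appendix A: Proofs

Part I proves the upper bound, Part II the lower bounds, and Part III the extensions. Write $r=r_T$. Equation (1.2) and Jensen's inequality give

$$
T\,\mathbb E\frac{r^2}{r^2+Z_t^2}=r^{-2},\qquad Tr^2\ge1,\qquad Tr^4\le r^2+\mathbb EZ_t^2.\tag{A.1}
$$

In particular, $T^{-1/2}\le r\lesssim T^{-1/4}$.

### A.1 Part I

#### Technical Lemmas

Let $\mathcal Z$ be the unordered list of $Z_1,\dots,Z_T$. The first lemma is the usual variance formula for a permutation statistic.

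**Lemma A.1.** *Let $c_t=c(Z_t,\mathcal Z)$ satisfy $\sum_tc_t=0$. Let $(x_t)$ be random elements of a Hilbert space, independent of $(Z_t)$. Then*

$$\mathbb E\Big[\big\|\sum_tc_tx_t\big\|^2\,\Big|\,\mathcal Z\Big]\le\frac{\sum_tc_t^2}{T-1}\sum_t\mathbb E\|x_t\|^2.$$

*Proof.* Put $S=\sum_tc_t^2$. Given $\mathcal Z$, the $c_t$ are exchangeable, with second moments $S/T$ and cross moments $-S/(T(T-1))$. Conditioning also on $(x_t)$, the expectation equals $S(T-1)^{-1}\sum_t\|x_t-\bar x\|^2$. ∎

**Lemma A.2.** *If $F$ is admissible, Step 2 is feasible with probability tending to one, and*

$$\sum_tp_t^2=O_p(r^2),\qquad \sum_tq_t^2+\sum_tg_t^2(Z_t^2+Z_t^4)=O_p(r^4).$$

*Proof.* Let $\Phi(h)=\sum_th^4/(h^2+Z_t^2)$. By (A.1), $\Phi(r)/r^2$ is a sum of independent $[0,1]$-valued variables, and its mean $r^{-2}$ diverges. Thus $\Phi(r)\to_p1$. Since $\Phi(h)/h^2$ is nondecreasing and $\Phi(\hat r)=1$, we get $\hat r/r\to_p1$.

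The inequalities $p_t\le\hat r^2$ and $p_tZ_t^2\le\hat r^4$ give

$$\sum_tp_t^2\le\hat r^2,\qquad\sum_tp_t^2Z_t^2\le\hat r^4,\qquad\sum_tp_t^2Z_t^4\le T\hat r^8=O_p(r^4).$$

Let $d=(0,\sum_tp_tZ_t,\sum_tp_tZ_t^2)^\top$. We have $(\sum_tp_tZ_t)^2\le\sum_tp_tZ_t^2\le T\hat r^4=O_p(1)$, so $|d|^2=O_p(Tr^4)$.

Put $z_t=(1,Z_t,Z_t^2)^\top$ and $S=T^{-1}\sum_tz_tz_t^\top/|z_t|^2$. If $F$ has at least three support points, $S$ converges to a nonsingular matrix. The choice $q_t=z_t^\top S^{-1}d/(T|z_t|^2)$ is then feasible, with objective value $d^\top S^{-1}d/T=O_p(r^4)$.

If the support is $\{0,z\}$, the third constraint is a multiple of the second and $Z_t$ is bounded. The same argument then applies to the first two coordinates. ∎

#### Proof of Theorem 1

We omit $k$ when a statement holds for both values, and work on the event that Step 2 is feasible. On this event,

$$\sum_tg_t=1,\qquad\sum_tq_t=\sum_tg_tZ_t=\sum_tg_tZ_t^2=0.$$

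The algorithm is invariant to unit fixed effects, so we may take $\bar\mu=0$ after enlarging $M$ by a constant factor. Write

$$X_t=a_t+\beta_tZ_t,\qquad a_t=\mu_t+\lambda_tV_t,\qquad\beta_t=b_t+\rho\lambda_t.$$

The $a_t$ are independent of the instrument, and the time averages of $\mathbb E\|a_t\|^4$ and $\|\beta_t\|^4$ are bounded.

*Step 1: the criterion.* Expanding the definition of $\hat\Gamma$,

$$
\begin{aligned}
\hat\Gamma-\sum_tp_t\,a_t\otimes a_t={}&-\sum_tq_t\,a_t\otimes a_t+\sum_tg_tZ_t\,(a_t\otimes\beta_t+\beta_t\otimes a_t)\\
&+\sum_tg_tZ_t^2\,\beta_t\otimes\beta_t-\hat m\otimes\hat m.
\end{aligned}\tag{A.2}
$$

By Lemmas A.1 and A.2, each of the three sums on the right is $O_p(r^2)$ in Hilbert–Schmidt norm. The same lemmas and $\|\bar a\|=O_p(T^{-1/2})$ show that

$$\hat m=\sum_t(g_t-1/T)a_t+\bar a+\sum_tg_tZ_t\beta_t$$

has norm $O_p(r)$. Hence (A.2) is $O_p(r^2)$.

The operator $\Gamma=\sum_{k,t}p_t\,a_t^{(k)}\otimes a_t^{(k)}$ is positive semidefinite. Projection onto the cone of such operators is nonexpansive, so $\|\hat\Gamma_+-\Gamma\|_{HS}=O_p(r^2)$. Since $\mathbb Ep_t=1/T$, Assumption 3.3 gives $\mathbb E\langle\omega^\star,\Gamma\omega^\star\rangle\le\delta^2$. By the optimality of $\hat\omega$,

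$$
\langle\hat\omega,\Gamma\hat\omega\rangle\le\langle\omega^\star,\Gamma\omega^\star\rangle+2B^2\|\hat\Gamma_+-\Gamma\|_{HS}=O_p(r^2+\delta^2).\tag{A.3}
$$

*Step 2: the confounding.* Let $\zeta=\sum_tp_tV_ta_t$. Then

$$\zeta-\bar\lambda=\sum_t(p_t-1/T)V_ta_t+\frac1T\sum_t(V_ta_t-\lambda_t).$$

The first term is $O_p(r)$ in norm by Lemma A.1. The second is an average of independent centered vectors and is $O_p(T^{-1/2})$. Using Cauchy–Schwarz, $\mathbb E\sum_tp_tV_t^2=1$ and (A.3),

$$|\langle\hat\omega,\bar\lambda\rangle|\le\Big(\sum_tp_tV_t^2\Big)^{1/2}\langle\hat\omega,\Gamma\hat\omega\rangle^{1/2}+B\|\zeta-\bar\lambda\|=O_p(r+\delta).$$

*Step 3: the ratio.* Let $c_t=(Z_t-\bar Z)/\sum_l(Z_l-\bar Z)^2$. Then

$$\sum_tc_tX_t-\bar\beta=\sum_tc_ta_t+\sum_t(c_tZ_t-1/T)\beta_t.$$

Both sets of coefficients sum to zero, and their squares sum to $O_p(1/T)$. By Lemma A.1, the norm of this vector is $O_p(T^{-1/2})$. Together with Step 2, this gives

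$$\sum_tc_t\langle\hat\omega,X_t\rangle=\langle\hat\omega,\bar b\rangle+O_p(r+\delta).$$

Finally, $\tau(\hat\omega)=\langle\hat\omega,\bar b^{(y)}\rangle/\langle\hat\omega,\bar b^{(w)}\rangle$ has a bounded numerator and a denominator of at least one. The result follows. It is uniform because every bound depends only on $B$, $M$, $F$ and $\rho$. ∎

### A.2 Part II

#### A Common Construction

We draw the coefficients from a prior and take $W_{it}=D_iZ_t$. Let $e_t\sim\mathcal N(0,I_d)$ be i.i.d. and independent of the instrument. Independently of both, draw an $n\times d$ matrix $A$ whose unexposed rows are zero, a unit vector $v\in\mathbb R^d$, and an array $\chi_{it}$. Set

$$\theta^{(y)}=Av,\qquad\alpha_t^{(y)}=A(I-vv^\top)e_t,\qquad\tau_{it}=\chi_{it}-\rho\theta_i^{(y)},\qquad V_t=v^\top e_t.$$

Given $(A,v,\chi)$, the variables $v^\top e_t$ and $(I-vv^\top)e_t$ are independent. Thus Assumption 3.2 holds conditionally on all coefficients, and the construction is a mixture of finite population models. Writing $A_i^\top$ for row $i$ of $A$, the outcomes are

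$$Y_{it}=A_i^\top e_t+\chi_{it}D_iZ_t.\tag{A.4}$$

They do not involve $v$.

We divide the exposed units into *types* with identical rows. Given a probability vector $(w_j)$ over types of sizes $n_j$, set $\omega_i=nw_j/n_j$ on type $j$ and $\omega_i=-2$ on unexposed units. These weights satisfy the linear and sign constraints of $\Omega$, and

$$\|\omega\|^2=2+\sum_jnw_j^2/n_j.\tag{A.5}$$

They achieve exact balance if $\sum_jw_jA_j=0$.

In each use below, $\max_i|A_i|\le2$ with probability tending to one. Also, $\max_i|\chi_{it}|$ is i.i.d. over $t$ with bounded eighth moment. By Chebyshev's inequality, the moment sum in Assumption 3.3 is then below a constant with probability tending to one. Multiplying $\alpha^{(y)}$, $\theta^{(y)}$ and $\tau$ by a small constant brings it below $M$. This changes only the constants $c$, so we suppress it. Prior mass $o(1)$ outside the parameter class changes error probabilities by $o(1)$.

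#### Proof of Theorem 2

Let $\varepsilon$ be an independent uniform sign, and put $K=320B^2$.

*Step 1: the term $\delta$.* Take $d=1$, $v=\varepsilon$ and $\chi=0$. Give $\lceil n/4\rceil$ exposed units the row $\delta$, and the other exposed units the row $1$. Placing all mass on the first type gives $\|\omega^\star\|^2\le6$ and imbalance $\delta$.

Every $\tilde\omega\in\Omega$ has $\tau(\tilde\omega)=-\rho\varepsilon\langle\tilde\omega,A\rangle$, with $\langle\tilde\omega,A\rangle\ge\delta$. The data are independent of $\varepsilon$, so the error is at least $|\rho|\delta$ with probability at least $1/2$.

This settles the case $\delta\ge r/\sqrt{8K}$. Otherwise, either hypothesis of the theorem gives $nr^2\ge8K$ for large $T$, and it suffices to prove a bound of order $r$.

*Step 2: hidden balancing weights.* Let $d=N=\lceil K/r^2\rceil$, so that $n\ge4N$. Form $2N$ types $(j,\pm)$, each of size between $n/(8N)$ and $n/(2N)$. Draw $u\sim\mathcal N(0,I_N)$ and i.i.d. $\xi_t\sim\mathcal N(0,1)$. With $\mathbf 1_j$ the $j$th coordinate vector, set

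$$A_{j,\pm}=\pm\mathbf 1_j-u/N,\qquad v=\varepsilon u/|u|,\qquad\chi_{it}=\xi_t.$$

With probability tending to one, $\sum_j|u_j|\le N$ and $N/2\le|u|^2\le2N$. On this event,

$$w_{j,\pm}=\frac{\max(\pm u_j,0)}N+\frac{1-\sum_l|u_l|/N}{2N}$$

is a probability vector. It achieves exact balance because $w_{j,+}-w_{j,-}=u_j/N$. Its squared entries sum to at most $5/N$, so (A.5) gives $\|\omega^\star\|^2\le42\le B^2$.

*Step 3: the data say little about $u$.* By (A.4), the data are a function of $(Z_t,e_t,y_t)_{t\le T}$, where

$$y_t=-u^\top e_t/N+Z_t\xi_t.\tag{A.6}$$

Given these variables, $u$ is normal with some mean $m$ and covariance $C_T\preceq I$. Adding observations one at a time, starting from $C_0=I$, the Gaussian updating formula gives

$$\operatorname{tr}(C_{t-1}-C_t)=\frac{e_t^\top C_{t-1}^2e_t}{e_t^\top C_{t-1}e_t+N^2Z_t^2}\le\frac{|e_t|^2}{|e_t|^2+N^2Z_t^2},$$

with $0/0=0$. Jensen's inequality in $|e_t|^2$, the bound $1/N\le r^2$, and (A.1) yield

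$$\mathbb E|m|^2=\mathbb E\operatorname{tr}(I-C_T)\le T\,\mathbb E\frac{1/N}{1/N+Z_t^2}\le r^{-2}.$$

Let $\tilde w_{j,\pm}$ be the sum of $\tilde\omega_i/n$ over type $(j,\pm)$, and put $x_j=\tilde w_{j,+}-\tilde w_{j,-}$. By Cauchy–Schwarz, $|x|^2\le B^2/N$. Since $x$ is a function of the data,

$$\mathbb E(x^\top u)^2\le\frac{B^2}N\left(\mathbb E|m|^2+1\right)\le\frac{2B^2}K.$$

Hence $\mathbb P(|x^\top u|>1/4)\le1/10$.

*Step 4: the error.* The reported estimand is

$$\tau(\tilde\omega)=\bar\xi-\rho\varepsilon\,\frac{x^\top u-|u|^2/N}{|u|}.$$

With probability at least $9/10-o(1)$, the coefficient of $\varepsilon$ has magnitude at least $|\rho|/(4\sqrt{2N})\gtrsim r$. The sign $\varepsilon$ is independent of $(\tilde\tau,\bar\xi,x,u)$. The error is therefore at least this large with probability at least $9/20-o(1)$. Both priors have additive effects, which proves the last claim. ∎

#### Two Lemmas for Theorem 3

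Set

$$J=\lceil\log T\rceil,\qquad\gamma=\frac1{32J^2},\qquad\sigma^2=\frac{\gamma^2}{8J},\qquad N=\left\lceil\frac{2^{20}J^4}{r^2}\right\rceil.$$

The hypotheses of Theorem 3 give $N=o(T)$. Hence $N=o(n)$ and $Ne^{-J}\to0$.

**Lemma A.3.** *There are probability measures $G_0$ on $[\gamma,1/2]$ and $G_1$ on $[-\gamma,1/2]$ that have the same first $J$ moments, with $G_1(\{-\gamma\})\ge1/2$.*

*Proof.* Let $Q$ be the Chebyshev polynomial of degree $J$ rescaled to $[\gamma,1/2]$, with extremal points $x_0,\dots,x_J$. Lagrange interpolation gives $f(-\gamma)=\sum_jl_jf(x_j)$ for all polynomials $f$ of degree at most $J$. Both $l_j$ and $Q(x_j)=\pm1$ alternate in sign. Since $4\gamma/(1/2-\gamma)\le1/(2J^2)$,

$$\sum_j|l_j|=|Q(-\gamma)|=\cosh\left(J\operatorname{arccosh}\Big(1+\frac{4\gamma}{1/2-\gamma}\Big)\right)\le\cosh1<2.$$

For $G_0$, put mass $\max(l_j,0)$ at $x_j$. For $G_1$, put mass $\max(-l_j,0)$ at $x_j$ and mass one at $-\gamma$. The moments of orders $0,\dots,J$ agree. Divide both measures by their common total mass, which is at most two. ∎

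**Lemma A.4.** *Let $u=u^\circ+\sigma\tilde u$, where $\tilde u\sim\mathcal N(0,I_N)$ and, independently, $u^\circ\sim G_0^{\otimes N}$ or $u^\circ\sim G_1^{\otimes N}$. The total variation distance between the two resulting laws of $(Z_t,e_t,y_t)_{t\le T}$ in (A.6) tends to zero.*

*Proof.* Let $E$ be the $T\times N$ matrix with rows $e_t^\top$, and put $h^2=\sigma^2/N\le r^2$. Given $(Z,E,u^\circ)$,

$$y\sim\mathcal N(-Eu^\circ/N,\ \Sigma),\qquad\Sigma=h^2EE^\top/N+\operatorname{diag}(Z_t^2).$$

*The covariance.* Let $R=\operatorname{diag}(h^2+Z_t^2)$ and $L=hR^{-1/2}$, with diagonal entries $\ell_t\le1$. By (A.1) and Chebyshev's inequality, $\operatorname{tr}L^2\le2r^{-2}$ with probability tending to one. Condition on such a $Z$. We have

$$R^{-1/2}\Sigma R^{-1/2}=I+\left(LEE^\top L/N-L^2\right).$$

Koltchinskii and Lounici (2017) show that the sample second-moment matrix $\hat S$ of $N$ independent $\mathcal N(0,S)$ vectors satisfies

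$$\mathbb E\|\hat S-S\|_{op}\lesssim\sqrt{\|S\|_{op}\operatorname{tr}S/N}+\operatorname{tr}S/N.$$

For $S=L^2$, this bound tends to zero. Thus $\Sigma\succeq R/2$ with probability tending to one.

*Information about one coordinate.* For each column $E_j$,

$$\mathbb E\exp\Big(\tfrac14\sum_t\ell_t^2E_{tj}^2\Big)=\prod_t(1-\ell_t^2/2)^{-1/2}\le\exp\left(\tfrac12\operatorname{tr}L^2\right)\le\exp(r^{-2}).$$

So $\max_j\sum_t\ell_t^2E_{tj}^2\le8r^{-2}$, except with probability at most $N\exp(-r^{-2})\to0$. On these events, for all $j$,

$$\kappa_j:=\frac{E_j^\top\Sigma^{-1}E_j}{N^2}\le\frac{2\sum_t\ell_t^2E_{tj}^2}{N\sigma^2}\le\frac{16}{N\sigma^2r^2}\le\frac J8.$$

*Replacing the coordinates.* Fix such $(Z,E)$, and change the laws of the coordinates of $u^\circ$ from $G_0$ to $G_1$ one at a time. Given the other coordinates, observing $y$ is equivalent by sufficiency to observing $\sqrt{\kappa_j}\,u_j^\circ+\mathcal N(0,1)$.

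The standard normal density $\varphi$ and the Hermite polynomials satisfy $\varphi(x-a)=\varphi(x)\sum_ma^m\mathrm{He}_m(x)/m!$ and $\int|\mathrm{He}_m|\varphi\le\sqrt{m!}$. The first $J$ moments of $u_j^\circ$ match, and $|u_j^\circ|\le1/2$. One replacement therefore changes the law in total variation by at most

$$\sum_{m>J}\frac{(\kappa_j/4)^{m/2}}{\sqrt{m!}}\le\sum_{m>J}\left(\frac e{32}\right)^{m/2}\le e^{-J}.$$

The total is at most $Ne^{-J}\to0$, and $(Z,E)$ has the same law in both experiments. ∎

#### Proof of Theorem 3

Form two blocks of exposed units, indexed by $\iota=\pm1$, each with types $0,\dots,N$. Give each type $j\ge1$ exactly $\lfloor n/(8N)\rfloor$ units. Divide the remaining exposed units as evenly as possible between the two types $0$. For large $T$, these sizes are at least $n/(16N)$ and $n/16$, respectively.

Take $d=2N$. Each block uses its own $N$ coordinates, its own vector $u^\iota$, and its own standard normal sequence $\xi_t^\iota$, independently of the other block. With $s=|\rho|\gamma/(16\sqrt N)$, set within block $\iota$

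$$A_0=-u^\iota/N,\qquad A_j=\mathbf 1_j-u^\iota/N\quad(j\ge1),\qquad\chi_{it}=\xi_t^\iota+2\iota s.$$

Under hypothesis $\varepsilon\in\{1,-1\}$, draw $u^\varepsilon$ as in Lemma A.4 using $G_0$, and draw $u^{-\varepsilon}$ using $G_1$. By (A.4), the data from each block are a known function of the variables in that lemma. The blocks are independent given $Z$. Applying the lemma to each block shows that the total variation distance between the two hypotheses tends to zero.

It remains to choose $v$ and verify that the coefficients lie in $\mathcal P_\varepsilon(s)$ with probability tending to one. Except with probability at most $4Ne^{-J}$, all smoothing terms satisfy $|\sigma\tilde u_j|\le\gamma/2$.

*Balance.* In block $\varepsilon$, we then have $u_j^\varepsilon\in[0,1]$. The masses $w_j=u_j^\varepsilon/N$ and $w_0=1-\sum_{j\ge1}w_j$ on this block are nonnegative and achieve exact balance. By (A.5), $\|\omega^\star\|^2\le34$.

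*Signs.* Define $x_j=\max(-u_j^{-\varepsilon},0)$. With probability tending to one, at least $N/4$ of these entries are at least $\gamma/2$, so $|x|\ge\gamma\sqrt N/4$. Let

$$v=-\varepsilon\operatorname{sgn}(\rho)\,x/|x|$$

on the coordinates of block $-\varepsilon$, and zero elsewhere. If $x=0$, choose any unit vector.

In block $\varepsilon$, $\theta_i^{(y)}=0$. In block $-\varepsilon$, every row satisfies $A_j^\top x\ge|x|^2/N$, so

$$-\varepsilon\rho\theta_i^{(y)}\ge|\rho||x|/N\ge4s.$$

Since $s\asymp r/\log^4T$, we have $s\sqrt T\to\infty$. Both averages $|\bar\xi^\iota|$ are therefore at most $s$ with probability tending to one. It follows that $\varepsilon\tau_i^{\rm av}\ge2s-s$ in block $\varepsilon$, and $\varepsilon\tau_i^{\rm av}\ge-2s+4s-s$ in the other block. Both bounds equal $s$, which proves (3.2). ∎

### A.3 Part III

#### Proof of Proposition 1

Let the support of $F$ be $\{z_1,z_2\}$, and put $s=|\rho|/2$. Take $W_{it}=D_iZ_t$, give unexposed units zero outcomes, and divide the exposed units into two nearly equal blocks $\iota=\pm1$. Under hypothesis $\varepsilon$, draw coefficients independently over periods and blocks, and independently of $(Z,V)$, as follows.

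- In block $\varepsilon$, set $\alpha^{(y)}_{it}=\theta_i^{(y)}=0$ and $\tau_{it}=\varepsilon s+\xi_t$, where $\xi_t\sim\mathcal N(0,C)$.
- In block $-\varepsilon$, set $\theta_i^{(y)}=-\varepsilon\operatorname{sgn}\rho$, $\alpha_{it}^{(y)}=\alpha_t$ and $\tau_{it}=\varepsilon s+\xi'_t$. Here $(\alpha_t,\xi_t')$ is centered normal, with variances $1$ and $C+2/(z_1z_2)$ and covariance $-(z_1+z_2)/(z_1z_2)$.

The covariance matrix is valid for a large constant $C$. Given $Z_t=z\in\{z_1,z_2\}$, the outcome in the second block is normal with mean $-\varepsilon sz$ and variance

$$Cz^2+\frac{2(z-z_1)(z-z_2)}{z_1z_2}=Cz^2.$$

Under either hypothesis, block $\iota$ thus has conditional law $\mathcal N(\iota sz,Cz^2)$, independently over blocks and periods. The two laws of the data coincide.

Uniform mass on block $\varepsilon$ achieves exact balance, and $\tau_i^{\rm av}=\varepsilon s+o_p(1)$ in both blocks. Rescaling the outcomes as in Part II completes the proof. ∎

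#### Proof of Proposition 2

Take $\bar\mu=0$. With $p_t=1/T$, the construction in Lemma A.2 has $|d|=O_p(1)$. The squared coefficients in each sum on the right of (A.2), and in the expansion of $\hat m$, therefore total $O_p(1/T)$. Using also the independence of the $a_t$,

$$\|\hat\Gamma-\Gamma_0\|_{HS}=O_p(T^{-1/2}),\qquad\Gamma_0=\frac1T\sum_t(\mu_t\otimes\mu_t+\lambda_t\otimes\lambda_t).$$

By Cauchy–Schwarz, Assumption 3.3 gives $\|\Gamma_0\omega^\star\|\lesssim\delta$. Optimality of $\hat\omega$ then gives $\|\Gamma_0\hat\omega\|=O_p(T^{-1/2}+\delta)$.

If $\lambda_t\equiv0$, there is no confounding term. Otherwise, Assumption 4.1 gives $\|\Gamma_0\psi-\bar\lambda\|\lesssim\delta$, and

$$|\langle\hat\omega,\bar\lambda\rangle|\le\|\psi\|\|\Gamma_0\hat\omega\|+B\|\Gamma_0\psi-\bar\lambda\|=O_p(T^{-1/2}+\delta).$$

Step 3 in the proof of Theorem 1 finishes the argument. ∎

#### Proof of Proposition 3

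Take $\bar\mu=0$ and set $h=T^{-1/3}$, so that $(Th)^{-1/2}=h$. Let $I_t=\mathbf 1\{|Z_t|\le h\}$ and $U_t=\mu_t+\lambda_tH_t$. Joint normality and $\operatorname{Var}(Z_t)\asymp1$ give $\mathbb EI_t\asymp h$ and $\mathbb E[I_tH_t^2]\lesssim h$.

Under (4.1), the covariance matrix of $(Z,H)$ has bounded absolute row sums. Gebelein's (1941) inequality states that the absolute correlation of square-integrable functions of two jointly normal variables is at most that of the variables themselves. Hence

$$\sum_l|\operatorname{Cov}(I_t,I_l)|\lesssim h.\tag{A.7}$$

In particular, $\sum_tI_t\asymp Th$ with probability tending to one, and $m=\sum_tI_t\langle\hat\omega,X_t\rangle/\sum_tI_t=O_p(1)$.

We have $\mathbb E\sum_tI_t\langle\omega^\star,X_t\rangle^2\lesssim Th(\delta^2+h^2)$ and $\mathbb E\sum_tI_tZ_t^2\|b_t\|^2\lesssim Th^3$. Optimality of $\hat\omega$ therefore gives

$$\sum_tI_t\left(\langle\hat\omega,U_t\rangle-m\right)^2=O_p\big(Th(\delta^2+h^2)\big).\tag{A.8}$$

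Define

$$c_t=\operatorname{Cov}(Z_t,H_t),\qquad d_t=\sqrt{1-\varrho^2}\,\Lambda_{tt}^{(h)},\qquad f_t=\frac{c_t}{Td_t\,\mathbb EI_t},$$

so that $|f_t|\lesssim1/(Th)$. For $\zeta=\sum_tf_tI_t\nu_t^{(h)}U_t$,

$$\zeta-\frac1T\sum_tc_t\lambda_t=\sum_tf_tI_t\left(\nu_t^{(h)}U_t-d_t\lambda_t\right)+\sum_tf_td_t(I_t-\mathbb EI_t)\lambda_t.$$

Given all of $\nu^{(z)}$, the first sum consists of martingale differences, and its mean squared norm is $O(1/(Th))$. By (A.7), the second sum obeys the same bound. The left side is thus $O_p(h)$ in norm.

Next, $\sum_tf_t^2I_t(\nu_t^{(h)})^2=O_p(1/(Th))$ and $\sum_tf_tI_t\nu_t^{(h)}=O_p(h)$. Cauchy–Schwarz and (A.8) give $\langle\hat\omega,\zeta\rangle=O_p(h+\delta)$. Consequently,

$$\Big\langle\hat\omega,\frac1T\sum_tc_t\lambda_t\Big\rangle=O_p(h+\delta).$$

By the Gaussian fourth-moment formula, each of the sequences $Z_t$, $(Z_t-\eta_z)Z_t$ and $(Z_t-\eta_z)H_t$ has a covariance matrix with bounded absolute row sums. It follows that, in norm,

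$$\frac1T\sum_t(Z_t-\bar Z)X_t=\frac1T\sum_t\big(\operatorname{Var}(Z_t)\,b_t+c_t\lambda_t\big)+O_p(T^{-1/2}).$$

Take inner products with $\hat\omega$ and form the ratio for $k=y$ and $k=w$. The leading term of the numerator is bounded, and that of the denominator is at least $\min_t\operatorname{Var}(Z_t)\gtrsim1$. Their ratio is $\tau^v(\hat\omega)$. ∎
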